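\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hE}{\widehat{E}}

\title{Limit laws for the number of maxima among random vectors with general iid coordinates in logarithmic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n$ independent vectors, each with $k_n$ iid coordinates drawn from a non-degenerate distribution function $F$, and let $\log(n)/k_n\to\rho<\infty$. We determine the limit laws of the number of maxima for all $F$ and $\rho$, except for one value of $\rho$ when $F$ has an atom at its right endpoint. A convex minimization in two variables decides whether the fluctuations are Gaussian or stable, and gives their exponential order and their index. In a lattice case the stable limit is replaced by semistable subsequential limits, and between the two phases both components may coexist. For continuous $F$ the stable index is known to exceed $1.88$. We show that for general $F$ every index in $(0,2)$ occurs, and that an atom at the right endpoint always creates a non-Gaussian phase in which the index tends to one. We also locate the threshold at which all vectors become maxima, where the limit law can be discrete stable rather than Poisson.
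\end{abstract}

\section{Introduction}
Let $n$ independent vectors be given, each having $k$ iid coordinates with distribution function $F$. A vector which is not weakly dominated by any of the others is called a maximum. Jacobovic and Zuk \cite{JZ} proved that the probability of being a maximum passes from zero to one at $k\approx\gamma^{-1}\log(n)$, so that $F$ affects this transition only through a constant $\gamma$. They asked whether, for Bernoulli coordinates, the number of maxima has a non-degenerate limit law along some sequence $k=k_n$. They also proposed to study other distributions, and to compare strong with weak maxima. The present work finds the limit laws, after centring and scaling, for a general $F$ and for both kinds of maxima, when $k_n$ is of order $\log(n)$. At this level $F$ changes the picture qualitatively.

For continuous $F$ and fixed $k$, the mean, the variance and the asymptotic normality of the number of maxima are classical \cite{BS,BCHL,BDHT}. Hwang \cite{Hwang} approximated the mean uniformly in $k$. Still for continuous $F$, Bollob\'as and Brightwell \cite{BB} showed that comparable pairs disappear at $k\approx2\log_2(n)$, and Ilienko and Jin \cite{IJ} obtained a Poisson limit there. For Bernoulli coordinates, the expected number of distinct maximal vectors was studied in \cite{BFS}.

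The closest work is that of Bhattacharjee, Ilienko, Jin and Molchanov \cite{BIJM}. For continuous $F$, they discovered that the number of non-maxima has stable fluctuations when $k/\log(n)$ lies between $2.315$ and $2.462$, with an index between $1.885$ and $2$, and Gaussian fluctuations on both sides of this window. We remove the continuity assumption, and this reveals three new phenomena:
\begin{enumerate}
\item Every index in $(0,2)$ occurs. When the index is below one, the number of non-maxima obeys no law of large numbers.
\item An atom at the right endpoint of $F$, however small, creates a non-Gaussian phase in the range where maxima are rare.
\item At the threshold where all vectors become maxima, the number of non-maxima may have a discrete stable limit, with infinite mean.
\end{enumerate}
We do not treat $k_n=o(\log n)$, nor the single value of $\lim k_n/\log(n)$ at which an atom at the right endpoint makes the maxima disappear. Our scaling constants are defined by an equation, and only their exponential order is evaluated. For continuous $F$, explicit constants are given in \cite{BIJM}.

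From \cite{BIJM} we take the plan of passing to the measure of the dominated region and then to its linear part. In their stable window this linear part is essentially a sum of independent products, for which stable and semistable limits are known \cite{BBM,Kab}. For general $F$ the summands need not be close to products, and their tails are the main difficulty. We obtain these tails by applying Csisz\'ar's entropy argument for conditional limit theorems \cite{Csi} twice, to a dominating vector and to a dominated one, and then resampling a single coordinate. No local limit theorem is used, and hence no regularity of $F$ is needed.

Section \ref{sec:model} describes the model, states the limit theorems and studies the minimization problem behind them. Section \ref{sec:effect} examines the dependence on $F$, with the continuous and the Bernoulli distributions as examples. The limit theorems are proved in Section \ref{sec:proof}.

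\section{Model description and the main results}\label{sec:model}
We write $\wedge$ and $\vee$ for minimum and maximum, and $H(\cdot\,|\,\cdot)$ for relative entropy. A distribution function is identified with its law. All limits may be taken along any infinite set of values of $n$.

\subsection{Multivariate maximum}
For $\bx,\by\in\mathbb{R}^k$, write $\bx\preceq\by$ if $x_j\le y_j$ for all $j$, and $\bx\prec\by$ if in addition $\bx\neq\by$. Among $\bx_1,\ldots,\bx_n$, the vector $\bx_i$ is a (strong) \emph{maximum} if $\bx_i\preceq\bx_l$ for no $l\ne i$. It is a \emph{weak maximum} if $\bx_i\prec\bx_l$ for no $l$.

\subsection{Problem description}
Let $F$ be non-degenerate, and let $X_1^k,X_2^k,\ldots$ be independent with law $F^{\otimes k}$. Denote by $p_{k,n}$ the probability that $X_1^k$ is a maximum among the first $n$ vectors. We take $k=k_n$ with
\begin{equation}\label{eq:rho}
\log(n)/k_n\to\rho<\infty,
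\end{equation}
and study the number $N_n$ of these $n$ vectors which are not maxima. The number of maxima is $n-N_n$.

Let $X,Y$ be independent with law $F$, let $S(x)\equiv P(X\ge x)$, and let $\gamma\equiv-E\log S(X)\in(0,1]$ be the constant of \cite{JZ}. Let $p_*\in[0,1)$ be the mass of $F$ at its right endpoint. Three further constants will appear:
\begin{gather*}
\rho_*\equiv\log\frac1{p_*}\in(0,\infty],\qquad
\rho_0\equiv\max_{0\le t\le1}\frac{-\log\left[ES(X)^t\wedge EF(X)^t\right]}{1+t},\\
\rho_1\equiv\frac{E[F(X)\log F(X)]}{EF(X)}-\log EF(X).
\end{gather*}
Lemma \ref{lem:signs} shows that $\rho_0\vee\rho_1<\gamma<\rho_*$.

For $\vartheta\in\mathbb{R}$ and $\beta>0$ put
\begin{gather*}
G_\vartheta(y)\equiv E\left[S(X)^{-\vartheta};X\le y\right],\qquad
\Lambda(\vartheta,\beta)\equiv\log EG_\vartheta(Y)^\beta,\\
\Psi(\vartheta,\beta)\equiv\rho(1-\vartheta)+\frac{\rho+\Lambda(\vartheta,\beta)}{\beta}.
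\end{gather*}
For $0<\rho<\rho_*$ define
\begin{equation}\label{eq:ab}
a\equiv\min_{\vartheta\ge0,\ 0<\beta\le1}\Psi(\vartheta,\beta),\qquad
b\equiv\min_{\vartheta\ge0,\ 0<\beta\le2}\Psi(\vartheta,\beta).
\end{equation}
By Lemma \ref{lem:convex}, each minimum is attained at a unique point. The minimizer for $b$ is denoted by $(\theta,\alpha)$, and $\alpha$ is called the \emph{index}.

The function
\[
g_n(\by)\equiv nE\Big[\exp\Big\{-n\prod_{j\le k}S(X^k_{1j})\Big\};X_1^k\preceq\by\Big]
\]
is the expected number of maxima below $\by$ in a sample of Poisson$(n)$ size. It is positive almost everywhere, so for $n\ge2$ there is a unique $B_n>0$ with
\begin{equation}\label{eq:B}
nE\left[\big(g_n(X_1^k)/B_n\big)^2\wedge1\right]=1.
\end{equation}
The centring $m_n$ and the scale $\sigma_n\equiv(B_n^2+V_n)^{1/2}$ are defined by
\[
\begin{cases}
m_n\equiv EN_n,\quad V_n\equiv np_{k,n}(1-p_{k,n}),&\alpha>1,\\
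m_n\equiv V_n\equiv nE[g_n(X_1^k)\wedge B_n],&\alpha=1,\\
m_n\equiv V_n\equiv0,&\alpha<1.
\end{cases}
\]

Finally, let $\mathbb{G}\neq\{0\}$ be the closed subgroup of $\mathbb{R}$ generated by the support of $\log[G_\theta(X)/G_\theta(Y)]$. For $\alpha<2$, call a measure $\nu$ on $(0,\infty)$ \emph{admissible} if $\int(z^2\wedge1)\,\nu(dz)=1$ and
\begin{equation}\label{eq:scaling}
\nu(e^dz,\infty)=e^{-\alpha d}\,\nu(z,\infty),\qquad z>0,\ d\in\mathbb{G}.
\end{equation}
Let $\tau(z)$ be $z$, $z\wedge1$ or $0$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. Define the $\alpha$-semistable variable $Z_\nu$ by
\[
Ee^{itZ_\nu}=\exp\int\left(e^{itz}-1-it\tau(z)\right)\nu(dz).
\]
We call $\mathbb{G}=\mathbb{R}$ the \emph{non-lattice case}. It includes every $F$ which is not purely atomic, because almost surely $G_\theta(X)=G_\theta(Y)$ only if $X=Y$. In this case the only admissible measure is $\frac12\alpha(2-\alpha)z^{-1-\alpha}dz$, and $Z_\nu$ is $\alpha$-stable.

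\subsection{Main results}
Let $\mathcal{N}$ be a standard normal variable, independent of $Z_\nu$.

\begin{theorem}\label{thm:main}
Let $F$ be non-degenerate, and assume \eqref{eq:rho} with $\rho_0<\rho<\rho_*$. Then $k_n^{-1}\log\sigma_n\to b\vee(a/2)>0$, and $W_n\equiv(N_n-m_n)/\sigma_n$ is tight.
\begin{description}
\item[(a)] If $\alpha=2$ or $2b<a$, then $W_n\to\mathcal{N}$ in distribution.
\item[(b)] If $\alpha<2$ and $2b>a$, then every subsequential limit of $W_n$ is distributed as $Z_\nu$ for an admissible $\nu$. In the non-lattice case, $W_n$ therefore converges to an $\alpha$-stable law.
\item[(c)] If $\alpha<2$ and $2b=a$, then every subsequential limit of $W_n$ is distributed as $\sqrt{w}\,Z_\nu+\sqrt{1-w}\,\mathcal{N}$, where $\nu$ is admissible and $w$ is a limit point of $B_n^2/\sigma_n^2$.
\end{description}
The same holds, with the same $\sigma_n$, if $N_n$ counts the vectors which are not weak maxima.
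\end{theorem}

\begin{theorem}\label{thm:edge}
Let $F$ be non-degenerate, and assume \eqref{eq:rho}.
\begin{description}
\item[(a)] If $\rho>\rho_*$, then $P(N_n=n)\to1$.
\item[(b)] If $\rho<\rho_0$, then $P(N_n=0)\to1$.
\item[(c)] If $\rho=\rho_0$ and $\sigma_n\to\infty$, then $W_n$ is tight, and the conclusion of Theorem \ref{thm:main}(a), (b) or (c) holds according as $\alpha>1$, $\alpha<1$ or $\alpha=1$.
\item[(d)] Let $\rho=\rho_0$ and $\sigma_n\to\sigma<\infty$. If $\alpha\ge1$, then $N_n$ converges to the Poisson law with mean $\sigma^2$. If $\alpha<1$, then $N_n$ is tight, and each subsequential limit is mixed Poisson with random mean $\sigma Z_\nu$ for an admissible $\nu$.
\end{description}
Parts (b)--(d) also hold for weak maxima.
\end{theorem}

\begin{remark}
The limit laws in Theorem \ref{thm:main} have no atoms, so there $P(N_n=0)\to0$. Thus $k\approx\rho_0^{-1}\log(n)$ is the sharp threshold for all vectors to be maxima. If $\alpha<1$ in Theorem \ref{thm:main}, then there is no centring, and $N_n$ satisfies no law of large numbers.
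\end{remark}

\begin{remark}
In the non-lattice case, the mixed Poisson law of Theorem \ref{thm:edge}(d) has generating function $\exp\{-(1-\frac\alpha2)\Gamma(1-\alpha)\sigma^\alpha(1-z)^\alpha\}$. This is the discrete stable law of \cite{SvH}. By Lemma \ref{lem:signs}, the case $\alpha<1$ at $\rho=\rho_0$ is the case $\rho_0<\rho_1$, and Theorem \ref{thm:effect}(c) shows that it occurs.
\end{remark}

\subsection{The index $\alpha$}
Both $S(X)$ and $F(X)$ are stochastically larger than a uniform variable on $[0,1]$. Hence their logarithms have all moments, and
\begin{equation}\label{eq:tail}
E\left[S(X)^{-\vartheta};S(X)\ge z\right]\le\int_0^1(v\vee z)^{-\vartheta}dv\le\frac{\vartheta}{\vartheta-1}z^{1-\vartheta}
\end{equation}
for $\vartheta>1$ and $0<z\le1$. When $\Lambda=\Lambda(\vartheta,\beta)$ is finite, define probability measures
\[
Q(dy)\equiv e^{-\Lambda}G_\vartheta(y)^\beta F(dy),\qquad
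P_y(dx)\equiv\frac{S(x)^{-\vartheta}\ind\{x\le y\}}{G_\vartheta(y)}F(dx).
\]
Let $\hE$ denote expectation when $(X,Y)$ has law $Q(dy)P_y(dx)$, and put
\[
M\equiv-\hE\log S(X),\qquad D\equiv H(Q|F)=\beta\hE\log G_\vartheta(Y)-\Lambda .
\]
These are functions of $(\vartheta,\beta)$ which do not depend on $\rho$, and
\begin{equation}\label{eq:Psi}
\Psi=\rho(1-\vartheta)+\hE\log G_\vartheta(Y)+(\rho-D)/\beta .
\end{equation}
Fix $x_0$ with $0<F(x_0)<1$. The non-degeneracy of $F$ is used in the following form.
\begin{description}
\item[(N)] For $F$-almost all $x\le x_0<y$ we have $S(x)>S(y)$ and $G_\vartheta(x)<G_\vartheta(y)$, and $P_y$ charges both $(-\infty,x_0]$ and $(x_0,\infty)$.
\end{description}

\begin{lemma}\label{lem:convex}
If $p_*>0$, then $\Lambda$ is finite everywhere. If $p_*=0$, it is finite iff $\vartheta<1+1/\beta$. On this open set, $\Psi$ is a smooth function of $(\vartheta,s)$, where $s=1/\beta$, with gradient $(M-\rho,\rho-D)$ and a positive definite Hessian. For $0<\rho<\rho_*$ and $j\in\{1,2\}$, it has a unique minimizer on $\{\vartheta\ge0,\ \beta\le j\}$. The minimizer is continuous in $\rho$ and is characterized by
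\begin{equation}\label{eq:KKT}
M\ge\rho\ge D,\qquad\vartheta(M-\rho)=0,\qquad(j-\beta)(\rho-D)=0.
\end{equation}
\end{lemma}

\begin{proof}
If $p_*>0$, then $S(X)\ge p_*$ and $G_\vartheta$ is bounded. Let $p_*=0$. Finiteness for $\vartheta<1+s$ follows from \eqref{eq:tail} with $z=S(y)$ and from monotonicity in $\vartheta$. For $y\ge t$ we have $G_\vartheta(y)\ge S(t)^{-\vartheta}P(t\le X\le y)$ when $\vartheta\ge0$, and hence
\[
E\left[G_\vartheta(Y)^\beta;Y\ge t\right]\ge S(t)^{1+\beta-\beta\vartheta}/(1+\beta).
\]
If $\vartheta\ge1+s$, this does not vanish as $S(t)\downarrow0$, so $\Lambda=\infty$.

The function $\log G_\vartheta(y)$ and its derivatives in $\vartheta$ are locally bounded by polynomials in $|\log F(y)|$ and $|\log S(y)|$. Since the domain is open, we may differentiate under the expectation. This gives the stated gradient. The second derivative in the direction $(v_1,v_2)$ is
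\[
v_1^2\int\mathrm{Var}_{P_y}(\log S)\,Q(dy)+\beta\,\mathrm{Var}_Q\left(v_1\partial_\vartheta\log G_\vartheta-v_2\beta\log G_\vartheta\right),
\]
which is positive by (N).

By Fatou's lemma $\Psi$ is lower semicontinuous. We show that it tends to infinity with $\vartheta+s$ when $\vartheta\ge0$. Jensen's inequality gives $E\log G_\vartheta(Y)\ge c\vartheta-1$ for some $c>0$. If $p_*=0$, then $\Psi\ge\rho(1-\vartheta+s)+c\vartheta-1$, which suffices because $1-\vartheta+s>0$ on the domain. If $p_*>0$, let $x^*$ be the right endpoint and let $R=(1-t)F+t\delta_{x^*}$. Then $H(R|F)\le t\rho_*$ and $\log G_\vartheta(x^*)\ge(\vartheta-1)\rho_*$. The inequality $\Lambda\ge\beta\int\log G_\vartheta\,dR-H(R|F)$ yields
\[
\Psi\ge(\rho-t\rho_*)(1-\vartheta+s)+(1-t)(c\vartheta-1).
\]
It suffices to choose $t\in(0,1)$ with $0<\rho-t\rho_*<(1-t)c$. So a minimizer exists, and the remaining claims follow from strict convexity.
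\end{proof}

\begin{lemma}\label{lem:signs}
We have $\rho_0\vee\rho_1<\gamma<\rho_*$. For $0<\rho<\rho_*$ the following hold.
\begin{enumerate}
\item[(i)] $\alpha-1$ has the sign of $\rho-\rho_1$, and $a$ has the sign of $\rho-\rho_0$.
\item[(ii)] If $\alpha\le1$, then $a=b$, $\theta=0$, $M(0,\alpha)>\rho$ and $e^{2\rho}P(X=Y)<1$.
\item[(iii)] If $\alpha>1$, then $b<a$, and $a$ is attained at a point $(\theta_1,1)$. If moreover $\rho<\gamma$, then $\theta_1<1$ and $a<\rho$. If $\rho\ge\gamma$, then $\theta_1\ge1$, $0<a\le\rho$ and $a<2b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $S(X)\ge p_*$ is non-degenerate, $\gamma<\rho_*$. We first show that
\begin{equation}\label{eq:MD}
M>D\quad\text{whenever }\beta\le1.
\end{equation}
The density $q=dQ/dF$ is nondecreasing. Under $\hE$ and given $X=x$, the variable $Y$ has an $F$-density on $[x,\infty)$ proportional to $G_\vartheta^{\beta-1}$, which is nonincreasing. Thus $\hE[q(Y)|X=x]\le Q[x,\infty)/S(x)$. By Jensen's inequality and (N), $D\le M+\hE\log Q[X,\infty)<M$.

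In particular $\rho_1=D(0,1)<M(0,1)\le\gamma$. If $\alpha\le1$, then \eqref{eq:KKT} and \eqref{eq:MD} give $\rho=D<M$ and $\theta=0$. Conversely, $D(0,\beta)$ increases strictly from zero. So for $\rho\le\rho_1$ there is a $\beta\le1$ with $D(0,\beta)=\rho$, and $(0,\beta)$ satisfies \eqref{eq:KKT}. This proves the first claim in (i). With $c=P(X=Y)<1$ and $\alpha\le1$,
\[
\rho=D\le-\Lambda(0,\alpha)\le-\log EF(Y)=\log\frac2{1+c}.
\]
Hence $e^{2\rho}c\le4c/(1+c)^2<1$, and (ii) follows.

Let $\alpha>1$. By strict convexity $b<a$, and $a$ is attained on the line $\beta=1$. There
\begin{equation}\label{eq:line}
\Psi(\vartheta,1)=\rho(2-\vartheta)+\log ES(X)^{1-\vartheta}.
\end{equation}
At $\vartheta=1$ this function has value $\rho$ and derivative $\gamma-\rho$, which gives the claims on $\theta_1$ and the upper bounds on $a$.

Let $\rho\ge\gamma$ and work at $(\theta_1,1)$, where $M=\rho>D$. Under $\hE$, the law $R$ of $X$ has a nondecreasing $F$-density proportional to $S^{1-\theta_1}$, and $H(R|F)=\rho-a$. Since $Y\ge X$, and $Q\ne R$ by (N),
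\[
D=H(Q|R)+\hE\log\frac{dR}{dF}(Y)>H(R|F)=\rho-a.
\]
So $a>\rho-D>0$. The tangent plane at $(\theta_1,1)$ now gives $b\ge a-(\rho-D)/2>a/2$. This proves (iii).

Finally, for $0<t\le1$,
\[
\Psi(1-t,1)=\rho(1+t)+\log ES(X)^t,\qquad t\Psi(0,t)=\rho(1+t)+\log EF(X)^t.
\]
For $\rho=\gamma$ all these values are positive, because $a>0$. Hence $\rho_0<\gamma$. For $\rho<\gamma$, parts (ii) and (iii) show that $a$ is attained in one of these two families, so $a$ has the sign of $\rho-\rho_0$.
\end{proof}

\section{The effect of the distribution $F$}\label{sec:effect}
For $\rho>\gamma$ only a vanishing fraction of the vectors are maxima \cite{JZ}. If $\gamma\le\rho<\rho_*$, then $2b>a$, so Theorem \ref{thm:main} gives a Gaussian limit iff $\alpha=2$. The next result shows that the behaviour at the end of this range depends only on whether $F$ has an atom at its right endpoint.

\begin{theorem}\label{thm:effect}
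Let $F$ be non-degenerate.
\begin{description}
\item[(a)] If $p_*=0$, then $\alpha=2$ for all large $\rho$.
\item[(b)] If $p_*>0$, then $\alpha\to1$ as $\rho\uparrow\rho_*$. In particular, Theorem \ref{thm:main}(b) applies on an interval ending at $\rho_*$.
\item[(c)] For every $\beta\in(0,2)$ there are $F$ and $\rho\in(\rho_0,\rho_*)$ for which $W_n$ converges to a stable law of index $\beta$. One may take for $F$ the law of $U\wedge q$, with $U$ uniform on $[0,1]$ and a suitable $q\in(0,1)$.
\end{description}
\end{theorem}

\begin{proof}
(a) Consider, for any $F$, a point $(\vartheta,2)$ with $\frac54\le\vartheta\le\frac32$ and $\Lambda<\infty$. By \eqref{eq:tail}, $P_y(S\ge z)\le5z^{-1/2}/G_\vartheta(y)$. So under $\hE$ the variable $S(X)G_\vartheta(Y)^2$ exceeds $t$ with probability at most $5t^{-1/2}$, and
\begin{equation}\label{eq:ten}
M-D=\Lambda-\hE\log\left[S(X)G_\vartheta(Y)^2\right]\ge\Lambda-10.
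\end{equation}
If $p_*=0$, then $\Lambda(\vartheta,2)\to\infty$ as $\vartheta\uparrow\frac32$. Therefore every large $\rho$ equals $M(\vartheta,2)$ at a point where $M>D$, and \eqref{eq:KKT} holds there.

(b) We know that $\alpha>1$ near $\rho_*$. Suppose that $\alpha\ge1+2\delta$ along a sequence $\rho\uparrow\rho_*$, where $\delta>0$. The function $M$ is continuous and strictly less than $\rho_*$, while $M(\theta,\alpha)\ge\rho$. Hence $\theta\to\infty$, and eventually $M=\rho\ge D$ at $(\theta,\alpha)$.

Let $x^*$ be the right endpoint, $\phi=G_\theta/G_\theta(x^*)$ and $\varepsilon=E[\phi(Y);Y<x^*]>0$. Since $S(X)>p_*$ almost surely on $\{X<x^*\}$,
\[
\sup_{y<x^*}\phi(y)\le p_*^{-1}E\left[(p_*/S(X))^\theta;X<x^*\right]\to0.
\]
With $z=E\phi(Y)^\alpha\in[p_*,1]$ we have $dQ/dF=\phi^\alpha/z$, and so
\[
\rho_*-D=\log\frac z{p_*}+\frac\alpha zE\left[\phi(Y)^\alpha\log\frac1{\phi(Y)}\right]\le CE\left[\phi(Y)^{1+\delta};Y<x^*\right]=o(\varepsilon).
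\]
On the other hand,
\[
\rho_*-M\ge\hE[S(X)-p_*]\ge Q\{x^*\}\int(S-p_*)\,dP_{x^*}=Q\{x^*\}\,\varepsilon\ge p_*\varepsilon.
\]
This contradicts $M\ge D$.

(c) These laws are non-lattice, and $p_*=1-q$. For $\beta\le1$ take $\rho=D(0,\beta)$, so that $(\theta,\alpha)=(0,\beta)$. As $q\to0$ we have $\Lambda=-q+o(q)$ and $\hE\log F(Y)=o(q)$. Thus $\rho\sim q$, and by \eqref{eq:Psi}, $a=b=\rho+\hE\log F(Y)>0$ for small $q$. Hence $\rho>\rho_0$ and $2b>a$.

For $1<\beta<2$ let $q\to1$. Then $\Lambda(\frac32,2)\to\infty$, because $G_{3/2}(y)=2(1-y)^{-1/2}-2$ for $0<y<q$. By \eqref{eq:ten} and \eqref{eq:KKT}, for $q$ near one we have $\alpha=2$ at $\rho=M(\frac32,2)\in(\gamma,\rho_*)$. By (b) and continuity, $\alpha=\beta$ at some larger $\rho$.
\end{proof}

\subsection{Continuous distribution}
Here $D(0,\beta)=\log(1+\beta)-\beta/(1+\beta)$, $M(0,\beta)\ge\frac12$ for $\beta\ge1$, and $\rho_0=\frac12\log2$. For $\rho_0<\rho<\log3-\frac23$ we obtain
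\[
\theta=0,\qquad D(0,\alpha)=\rho,\qquad a=2\rho-\log2,\qquad b=\rho-\frac1{1+\alpha}.
\]
Thus $2b>a$ iff $\alpha>2/\log2-1$. This is the stable window of \cite{BIJM}.

\subsection{Bernoulli distribution}
Let $F$ be Bernoulli$(\frac12)$, so that $\gamma=\frac12\log2$ and $\rho_*=\log2$. This is a lattice case. Put $r=G_\vartheta(1)/G_\vartheta(0)=1+2^\vartheta$. At $\beta=2$,
\[
M=\frac{r^2-r}{1+r^2}\log2,\qquad
M-D=\frac{(1+r^2)\log(1+r^2)-2r^2\log r-(1+r)\log2}{1+r^2}.
\]
The last numerator is concave on $[2,\infty)$, positive at $2$ and eventually negative, so it has a unique zero $r_0>2$. By \eqref{eq:KKT},
\[
\alpha=2\quad\Longleftrightarrow\quad\tfrac{13}5\log2-\log5\le\rho\le\frac{r_0^2-r_0}{1+r_0^2}\log2 .
\]
Above this interval $\rho>\gamma$, and Theorem \ref{thm:main}(b) applies. Between $\rho_0=\frac12\log\frac43$ and this interval we have $M(0,\beta)\ge\frac13\log2>\rho$ for $\beta\ge1$. Hence in that range
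\[
\theta=0,\qquad D(0,\alpha)=\rho,\qquad a=2\rho-\log\tfrac43,\qquad b=\rho-\frac{\log2}{1+2^\alpha}.
\]

\subsection{Numerical values}
Solving these equations gives $r_0\approx5.26$ and the following phases for Bernoulli$(\frac12)$ coordinates. The endpoints are rounded.
\begin{center}
\begin{tabular}{ll}
\hline
$\lim k_n/\log(n)$&behaviour of the number of maxima\\
\hline
below $1.44$&there are no strong maxima\\
$1.44$ to $1.85$&semistable, $1<\alpha<2$\\
$1.85$ to $5.19$&Gaussian, on the scale $B_n$\\
$5.19$ to $5.48$&semistable, $1.93<\alpha<2$\\
$5.48$ to $6.95$&Gaussian, on the scale $\sqrt{V_n}$\\
above $6.95$&all vectors are maxima\\
\hline
\end{tabular}
\end{center}
The transition of \cite{JZ}, at $\gamma^{-1}\approx2.89$, lies inside the first Gaussian phase. For Bernoulli$(0.8)$ coordinates one finds $\rho_1\approx0.098$, and $a\approx0.021$ at $\rho=\rho_1$. Thus $\rho_0<\rho_1$, and a phase with $\alpha<1$ is present.

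\section{Proofs of Theorems \ref{thm:main} and \ref{thm:edge}}\label{sec:proof}
If $\rho>\rho_*$, then $np_*^k\to\infty$, so the largest possible vector appears at least twice with probability tending to one. For $0<t\le1$, a union bound over the dominated vector, or over the dominating one, gives
\[
P(N_n\ge1)\le n^{1+t}\left[ES(X)^t\wedge EF(X)^t\right]^k.
\]
This proves parts (a) and (b) of Theorem \ref{thm:edge}. From now on $\rho_0\le\rho<\rho_*$, so that $a\ge0$. Positive constants $C,\delta$ do not depend on $n$.

Let $\Pi$ be a Poisson$(n)$ variable independent of the vectors. Then $\eta\equiv\sum_{i\le\Pi}\delta_{X_i^k}$ is a Poisson process with intensity $\lambda\equiv nF^{\otimes k}$. Its points are counted with multiplicity. We use the Mecke formula
\[
E\sum_{\bx\in\eta}f(\bx,\eta)=\int Ef(\bx,\eta+\delta_\bx)\,\lambda(d\bx)
\]
and its version for pairs \cite[Chapter 4]{LP}. We also use the following inequality of Trauthwein \cite{Tra}. If $R=R(\eta)$ is square integrable, $\nabla_\by R\equiv R(\eta+\delta_\by)-R(\eta)$ and $1\le r\le2$, then
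\begin{equation}\label{eq:poincare}
E|R-ER|^r\le2\int E|\nabla_\by R|^r\,\lambda(d\by).
\end{equation}
Atoms of $\lambda$ cause no difficulty here, since independent uniform marks may be attached to the points.

Unless stated otherwise, $G=G_\theta$, $Q$ and $P_y$ are taken at $(\theta,\alpha)$. Put $U_\bx\equiv\{\by:\bx\preceq\by\}$ and $u(\bx)\equiv\lambda(U_\bx)=n\prod_jS(x_j)$. Then $g(\by)\equiv g_n(\by)=\int_{\bx\preceq\by}e^{-u}d\lambda$. We compare $g$ with a product:
\[
\bar g(\by)\equiv\int_{\bx\preceq\by}u^{-\theta}d\lambda=n^{1-\theta}\prod_jG(y_j),\qquad
\bar B\equiv\Big(\int\bar g^\alpha d\lambda\Big)^{1/\alpha}=e^{kb+o(k)}.
\]
Since $\theta\ge0$, we have $g\le C\bar g$. Moreover,
\begin{equation}\label{eq:tilt}
Q^{\otimes k}(d\by)=\Big(\frac{\bar g(\by)}{\bar B}\Big)^\alpha\lambda(d\by),\qquad
\bigotimes_jP_{y_j}(d\bx)=\frac{u(\bx)^{-\theta}\ind\{\bx\preceq\by\}}{\bar g(\by)}\lambda(d\bx).
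\end{equation}
If $\alpha>1$, then \eqref{eq:line} also gives
\begin{equation}\label{eq:a}
\int u^{1-\theta_1}d\lambda=e^{ka+o(k)}.
\end{equation}

\subsection{The sum of the values of $g$}
\begin{lemma}\label{lem:order}
$B_n=e^{kb+o(k)}$ and $\int g\,d\lambda\ge e^{ka-o(k)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:B}, $1\le\int(g/B_n)^\alpha d\lambda$, so $B_n\le C\bar B$.

Consider either minimizer in \eqref{eq:ab}. By Lemma \ref{lem:convex}, the gradient of $\Psi$ is an open map, and both of its components are nonnegative at the minimizer. Hence there are points $(\vartheta,\beta)$ arbitrarily close to it with $M>\rho>D$. Fix one, and let the pairs $(x_j,y_j)$ be iid with the corresponding law $Q(dy)P_y(dx)$. Put $\ell=\rho-\vartheta M+\hE\log G_\vartheta(Y)$. By the law of large numbers, with probability tending to one,
\[
u(\bx)\le1,\qquad\frac{d\bigotimes_jP_{y_j}}{d\lambda}(\bx)\le e^{-k\ell+o(k)},\qquad\frac{dQ^{\otimes k}}{d\lambda}(\by)\le e^{-k(\rho-D)+o(k)}.
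\]
The set of $\by$ for which this event has conditional probability at least $\frac12$ has $Q^{\otimes k}$-measure at least $\frac12$. By the third inequality, its $\lambda$-measure is at least $e^{k(\rho-D)-o(k)}$. By the first two, $g\ge e^{k\ell-o(k)}$ on it. Since $\rho>D$, we deduce from \eqref{eq:B} that $B_n\ge e^{k[\ell+(\rho-D)/2]-o(k)}$. Also $\int g\,d\lambda\ge e^{k(\ell+\rho-D)-o(k)}$. By \eqref{eq:Psi} and \eqref{eq:KKT}, $\ell+(\rho-D)/j$ equals $\Psi$ at the minimizer over $\beta\le j$. Let $(\vartheta,\beta)$ tend to that minimizer.
\end{proof}

The next lemma is the key step. It turns information on the exponential scale into exact ratios of the tails $T_n(t)\equiv\lambda(g>t)$.

\begin{lemma}\label{lem:ratio}
Suppose that $t_n\ge e^{kb-o(k)}$ and $T_n(t_n)\ge e^{-o(k)}$. If $d>0$ belongs to the support of $\log[G(X)/G(Y)]$ and $0<\varepsilon<d$, then
\[
\limsup_{n\to\infty}\frac{T_n(e^{d+\varepsilon}t_n)}{T_n(t_n)}\le e^{-\alpha d}\le\liminf_{n\to\infty}\frac{T_n(e^{d-\varepsilon}t_n)}{T_n(t_n)}.
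\]
\end{lemma}

\begin{proof}
As in \cite{Csi}, we use two facts. The entropy of a law relative to a product measure is at least the sum of the relative entropies of its marginals. Small relative entropy implies small total variation distance (Pinsker's inequality).

\emph{The dominating vector.} Let $\pi_n$ be the restriction of $\lambda$ to $\{g>t_n\}$, normalized to have mass one. It is exchangeable. By \eqref{eq:tilt} and $g\le C\bar g$,
\begin{equation}\label{eq:density}
\frac{d\pi_n}{dQ^{\otimes k}}=\frac{\ind\{g>t_n\}}{T_n(t_n)}\Big(\frac{\bar B}{\bar g}\Big)^\alpha\le e^{o(k)}.
\end{equation}
So the first marginal of $\pi_n$ tends to $Q$ in total variation. The same is true after conditioning $\pi_n$ on $\{g>ct_n\}$, along any subsequence on which the probability of this event stays away from zero. Therefore, for fixed $c\ge1$ and a Borel set $I$,
\begin{equation}\label{eq:first}
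\pi_n(y_1\in I,\ g>ct_n)=Q(I)\frac{T_n(ct_n)}{T_n(t_n)}+o(1).
\end{equation}

\emph{The dominated vector.} Since $H(\pi_n|Q^{\otimes k})\ge0$, the identity in \eqref{eq:density} gives $\int\log\bar g\,d\pi_n\le kb+o(k)$. Hence $\int\log(\bar g/g)\,d\pi_n\le o(k)$. Consider the probability measure
\[
R_\by(d\bx)\equiv g(\by)^{-1}e^{-u(\bx)}\ind\{\bx\preceq\by\}\lambda(d\bx).
\]
Its density with respect to $\bigotimes_jP_{y_j}$ is $u^\theta e^{-u}\bar g(\by)/g(\by)\le C\bar g(\by)/g(\by)$. So its relative entropy has $\pi_n$-mean $o(k)$. By exchangeability, the total variation distance between the first marginal of $R_\by$ and $P_{y_1}$ tends to zero in $\pi_n$-probability. Evaluating both measures on $(-\infty,y']$ gives
\begin{equation}\label{eq:second}
\sup_{y'\le y_1}\left|\frac{g(y',y_2,\ldots,y_k)}{g(\by)}-\frac{G(y')}{G(y_1)}\right|\to0\quad\text{in $\pi_n$-probability.}
\end{equation}

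\emph{Resampling one coordinate.} Let $0<\delta<\varepsilon$. Choose sets $I,I'$ of positive $F$-measure such that $|\log[G(y)/G(y')]-d|<\delta$ for all $y\in I$ and $y'\in I'$. Since $G$ is nondecreasing, such pairs satisfy $y'<y$. Let $\by\sim\pi_n$ and $y'\sim F$ be independent, put $\by'=(y',y_2,\ldots,y_k)$, and let
\[
\omega_n\equiv P\left(y_1\in I,\ y'\in I',\ g(\by')>t_n\right).
\]
As $g$ is nondecreasing, these three conditions already imply $g(\by)>t_n$. Thus $y_1$ can be integrated out freely, and
\[
\omega_n=F(I)\,\pi_n(y_1\in I')\to F(I)Q(I').
\]
By \eqref{eq:second}, on $\{y_1\in I,\ y'\in I'\}$ we have $|\log[g(\by)/g(\by')]-d|<\varepsilon$, except on an event of probability $o(1)$. Together with \eqref{eq:first}, this gives
\[
\frac{T_n(e^{d+\varepsilon}t_n)}{T_n(t_n)}-o(1)\le\frac{\omega_n}{F(I')Q(I)}\le\frac{T_n(e^{d-\varepsilon}t_n)}{T_n(t_n)}+o(1).
\]
Since $dQ/dF$ is proportional to $G^\alpha$, the limit of the middle term lies between $e^{-\alpha(d+\delta)}$ and $e^{-\alpha(d-\delta)}$. Let $\delta\downarrow0$.
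\end{proof}

Let $\nu_n$ be the image of $\lambda$ under $g/B_n$, and put
\[
L_n\equiv\frac1{B_n}\sum_{\by\in\eta}g(\by)-\int\tau\,d\nu_n.
\]

\begin{lemma}\label{lem:linear}
If $\alpha=2$, then $L_n\to\mathcal{N}$ in distribution. If $\alpha<2$, then every subsequence has a further subsequence along which $\nu_n$ converges vaguely to an admissible $\nu$ and $L_n\to Z_\nu$ in distribution.
\end{lemma}

\begin{proof}
By \eqref{eq:B}, $\int(z^2\wedge1)d\nu_n=1$. Pass to a subsequence along which $\nu_n\to\nu$ vaguely on $(0,\infty]$. Let $d$ be as in Lemma \ref{lem:ratio}, and let $z$ and $e^dz$ be continuity points of $\nu$. If $\nu(z,\infty]>0$, that lemma with $t_n=zB_n$ gives $\nu(e^dz,\infty]=e^{-\alpha d}\nu(z,\infty]$. Otherwise both sides vanish. By right continuity the identity holds for all $z$, and therefore $\nu\{\infty\}=0$. The numbers $d$ for which it holds form a closed group, so \eqref{eq:scaling} follows.

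Next we claim that
\begin{equation}\label{eq:potter}
\sup_{z\le1}z^r\nu_n(z,\infty)=O(1)\ \ (r>\alpha),\qquad
\sup_{z\ge1}z^r\nu_n(z,\infty)=O(1)\ \ (0<r<\alpha).
\end{equation}
Both suprema are finite, because $g\le n$. Suppose that one of them tends to infinity along a subsequence, and choose $z_n$ attaining it up to a factor $1-o(1)$. Since $\nu_n(z,\infty)\le1\vee z^{-2}$, we have $z_n\to0$ in the first case and $z_n\to\infty$ in the second. Markov's inequality and Lemma \ref{lem:order} give
\[
1\le z_n^r\nu_n(z_n,\infty)\le e^{o(k)}z_n^{r-\alpha}.
\]
In both cases it follows that $z_n=e^{o(k)}$ and $\nu_n(z_n,\infty)\ge e^{-o(k)}$. In the first case apply Lemma \ref{lem:ratio} with $t_n=z_nB_n$. Replacing $z_n$ by $e^{d-\varepsilon}z_n$ then multiplies $z_n^r\nu_n(z_n,\infty)$ by at least $e^{r(d-\varepsilon)-\alpha d}-o(1)$. In the second case apply it with $t_n=e^{-d-\varepsilon}z_nB_n$. Replacing $z_n$ by $e^{-d-\varepsilon}z_n$ then gives a factor of at least $e^{\alpha d-r(d+\varepsilon)}-o(1)$. For small $\varepsilon$ these factors exceed one, which contradicts the choice of $z_n$. This proves \eqref{eq:potter}.

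We have $Ee^{itL_n}=\exp\int(e^{itz}-1-it\tau(z))\,d\nu_n$. If $\alpha<2$, then by \eqref{eq:potter} both this integrand and $z^2\wedge1$ are uniformly integrable at zero and at infinity. Hence $\nu$ is admissible and $L_n\to Z_\nu$.

If $\alpha=2$, then \eqref{eq:scaling} and $\int(z^2\wedge1)d\nu\le1$ force $\nu=0$. So for every $\varepsilon\in(0,1)$ we have $\int_{z\le\varepsilon}z^2d\nu_n\to1$, and $\int_{z>\varepsilon}z\,d\nu_n\to0$ by \eqref{eq:potter}. Thus $Ee^{itL_n}\to e^{-t^2/2}$.
\end{proof}

\subsection{The dominated region}
Strong and weak maxima are treated together. Let $\lhd$ stand for $\preceq$ in the strong case and for $\prec$ in the weak case. Let $\mathcal{M}$ be the set of locations of the weak maxima of $\eta$, and put
\[
A\equiv\lambda\{\bx:\eta(U_\bx)\ge1\},\qquad J\equiv\lambda(\mathcal{M}),\qquad
\tilde A\equiv\lambda\{\bx:\bx\lhd\by\text{ for some }\by\in\eta\}.
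\]
Then $\tilde A=A$ in the strong case and $\tilde A=A-J$ in the weak case. Let $\tilde m_n\equiv E\tilde A$ if $\alpha>1$, and $\tilde m_n\equiv m_n$ otherwise.

To control ties, put $h(x)\equiv P(X=x)/S(x)$ and $h(\bx)\equiv\prod_jh(x_j)$, so that $\lambda\{\bx\}=u(\bx)h(\bx)$. Let $\mathcal{E}\equiv\{\bx:h(\bx)>\frac12\}$. As $r\to\infty$, $Eh(X)^r\to p_*<e^{-\rho}$. So for a large fixed $r$ and all large $n$,
\begin{equation}\label{eq:E}
\lambda(\mathcal{E})\le n2^r\left[Eh(X)^r\right]^k\le e^{-\delta k}.
\end{equation}
For $\bx\notin\mathcal{E}$,
\begin{equation}\label{eq:tie}
P(\bx\in\mathcal{M})=(1-e^{-uh})e^{-u(1-h)}\le uh\,e^{-u/2}.
\end{equation}

\begin{lemma}\label{lem:region}
$\tilde A=\tilde m_n+B_nL_n+o_P(B_n)+o_P(1)$. In addition, $EJ\le e^{k(a-\delta)}$ for some $\delta>0$ and all large $n$.
\end{lemma}

\begin{proof}
Let $R=A-\sum_{\by\in\eta}g(\by)=\int[\ind\{\eta(U_\bx)\ge1\}-\eta(U_\bx)e^{-u(\bx)}]\lambda(d\bx)$.

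Suppose first that $\alpha\le1$. Then $EJ\le n^2P(X=Y)^k$, which is exponentially small by Lemma \ref{lem:signs}(ii). Furthermore,
\[
|R|\le\sum_{\by\in\eta}\int_{\bx\preceq\by}\left[\ind\{\eta(U_\bx)\ge2\}+1-e^{-u(\bx)}\right]\lambda(d\bx).
\]
Use the subadditivity of $z^\alpha$, the Mecke formula, Jensen's inequality and the bound $1-e^{-u}\le u^\varepsilon$, where $0<\varepsilon\le1$. They give
\[
E|R|^\alpha\le\int\Big(2\int_{\bx\preceq\by}u^\varepsilon d\lambda\Big)^\alpha\lambda(d\by)=e^{k\alpha\Psi(-\varepsilon,\alpha)+o(k)}.
\]
Since $\theta=0$ and $M(0,\alpha)>\rho$, we have $\Psi(-\varepsilon,\alpha)<b$ for small $\varepsilon$. Thus $R=o_P(B_n)$, as required.

Now let $\alpha>1$. If a fixed function $0\le\chi\le1$ is less than one on a set of positive $F$-measure, then by \eqref{eq:tilt} and Lemma \ref{lem:order},
\begin{equation}\label{eq:gain}
\int\Big(\bar g(\by)\prod_j\chi(y_j)\Big)^\alpha\lambda(d\by)=\bar B^\alpha\Big(\int\chi^\alpha dQ\Big)^k=o(B_n^\alpha).
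\end{equation}
We have $\nabla_\by R=\int_{\bx\preceq\by}[\ind\{\eta(U_\bx)=0\}-e^{-u(\bx)}]\lambda(d\bx)$. For two points $\bx,\bx'$, write $u=u(\bx)$, $u'=u(\bx')$ and
\[
v=\lambda(U_\bx\cap U_{\bx'})=\sqrt{uu'}\prod_j\kappa(x_j,x_j'),\qquad
\kappa(x,x')\equiv\frac{S(x\vee x')}{\sqrt{S(x)S(x')}}\le1.
\]
The covariance of the two indicators is
\[
e^{-u-u'}(e^v-1)\le ve^{-(u+u')/2}\le C(uu')^{-\theta}\prod_j\kappa(x_j,x_j').
\]
By \eqref{eq:tilt}, $\|\nabla_\by R\|_2\le C\bar g(\by)\prod_j\chi(y_j)$ with $\chi(y)^2=\iint\kappa\,dP_y\,dP_y$. By (N), \eqref{eq:gain} applies to this $\chi$. Hence \eqref{eq:poincare} with $r=\alpha$ gives $R-ER=o_P(B_n)$, which proves the expansion in the strong case.

For the weak case let $J'=\lambda(\mathcal{M}\setminus\mathcal{E})$, so that $0\le J-J'\le\lambda(\mathcal{E})\to0$. Adding $\by$ to $\eta$ creates a new element of $\mathcal{M}$ only if $\eta(U_\by)=0$, and it removes only elements below $\by$. By Minkowski's inequality, \eqref{eq:tie} and \eqref{eq:tilt},
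\begin{align*}
\|\nabla_\by J'\|_2&\le\lambda\{\by\}e^{-u(\by)/2}+\int_{\bx\preceq\by}\sqrt{uh}\,e^{-u/4}d\lambda\\
&\le C\bar g(\by)\Big[\prod_jP_{y_j}\{y_j\}+\prod_j\int\sqrt h\,dP_{y_j}\Big].
\end{align*}
By (N), \eqref{eq:gain} applies to both products. So $J'-EJ'=o_P(B_n)$ by \eqref{eq:poincare}.

Finally, \eqref{eq:tie} gives
\[
EJ\le\lambda(\mathcal{E})+C\int hu^{1-\theta_1}d\lambda=\lambda(\mathcal{E})+Cn^{2-\theta_1}\left(E[h(X)S(X)^{1-\theta_1}]\right)^k.
\]
Since $P(h(X)<1)>0$ and $a\ge0$, the bound on $EJ$ follows from \eqref{eq:line} and \eqref{eq:E}.
\end{proof}

\subsection{From the region to the number of maxima}
Keeping $k=k_n$, let $K(m)$ and $N(m)$ be the numbers of maxima and of non-maxima among the first $m$ vectors, in the strong or in the weak sense. The Mecke formula gives $EN(\Pi)=E\tilde A$ and $EK(\Pi)=n-E\tilde A$.

\begin{lemma}\label{lem:count}
For $|t|\le\pi$,
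\begin{equation}\label{eq:mixed}
\left|Ee^{itN(\Pi)}-E\exp\{\tilde A(e^{it}-1)\}\right|\le t^2EJ.
\end{equation}
If $\rho\ge\gamma$, then $E[K(\Pi)-(n-\tilde A)]^2\le e^{ka+o(k)}$.
\end{lemma}

\begin{proof}
Add to $\eta$ a point $\bx$ with $\bx\lhd\by$ for some $\by\in\eta$. By transitivity, $\tilde A$ does not change. The number of non-maxima increases by one, except that it may increase by two when $\bx\in\mathcal{M}$. So by the Mecke formula, $\varphi(t)=E[e^{itN(\Pi)}|\tilde A]$ satisfies
\[
\varphi'(t)=i\tilde Ae^{it}\varphi(t)+\xi(t),\qquad|\xi(t)|\le|t|\,E[J|\tilde A].
\]
Hence $\varphi(t)-\exp\{\tilde A(e^{it}-1)\}=\int_0^t\exp\{\tilde A(e^{it}-e^{is})\}\xi(s)\,ds$. The last exponential has modulus at most one when $|s|\le|t|\le\pi$, and \eqref{eq:mixed} follows.

Let $f(\bx,\bx')$ be the probability that no $\by\in\eta$ satisfies $\bx\lhd\by$ or $\bx'\lhd\by$. Write $K=K(\Pi)$. By the Mecke formulas, the expectations of $(n-\tilde A)^2$, $K(n-\tilde A)$ and $K(K-1)$ are the integrals against $f\,d\lambda^{\otimes2}$ of
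\[
1,\qquad1-\ind\{\bx'\lhd\bx\},\qquad(1-\ind\{\bx'\lhd\bx\})(1-\ind\{\bx\lhd\bx'\}),
\]
respectively. Therefore
\[
E[K-(n-\tilde A)]^2=EK+\iint\ind\{\bx\lhd\bx'\lhd\bx\}f\,d\lambda^{\otimes2}\le\lambda(\mathcal{E})+\int\left(e^{-u/2}+ue^{-u}\right)d\lambda.
\]
For $\rho\ge\gamma$ we have $\theta_1\ge1$, so the last integrand is at most $Cu^{1-\theta_1}$. Apply \eqref{eq:a} and \eqref{eq:E}.
\end{proof}

\begin{lemma}\label{lem:depoisson}
If $\alpha\le1$, then $N(\Pi)-N(n)=o_P(B_n)$. If $\alpha>1$, then $n^{-1/2}e^{ka+o(k)}$ is an upper bound for $E|N(\Pi)-N(n)|$ when $\rho<\gamma$, and for $E|K(\Pi)-K(n)|$ when $\rho\ge\gamma$.
\end{lemma}

\begin{proof}
Let $\alpha\le1$, so that $\bar g(\by)=n\prod_jF(y_j)$. Put $n_\pm=n\pm\lceil n^{2/3}\rceil$. The function $N(\cdot)$ is nondecreasing, and $P(n_-\le\Pi\le n_+)\to1$. The difference $N(n_+)-N(n_-)$ is at most the number of pairs $i\neq l$ with $X_i^k\preceq X_l^k$ and $n_-<i\vee l\le n_+$. Group these pairs according to $l$, use the subadditivity of $z^\alpha$, and apply Jensen's inequality given $X_l^k$. This yields
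\[
E[N(n_+)-N(n_-)]^\alpha\le C\left(n^{-1/3}+n^{-\alpha/3}\right)\bar B^\alpha=o(B_n^\alpha).
\]

Let $\alpha>1$, and put $\zeta=P(X_1^k\lhd X_2^k\,|\,X_1^k)$. Then $n\zeta\le u(X_1^k)$, and $n\zeta\ge u(X_1^k)/2$ if $X_1^k\notin\mathcal{E}$. The vector number $m+1$ is a maximum on arrival with probability $E(1-\zeta)^m$. On average it removes $E[m\zeta(1-\zeta)^{m-1}]$ earlier maxima. Let $n/2\le m\le2n$. If $\rho<\gamma$, then $\theta_1<1$ and
\[
E|N(m+1)-N(m)|\le2E[(m\zeta)\wedge1]\le\frac Cn\int u^{1-\theta_1}d\lambda.
\]
If $\rho\ge\gamma$, then $\theta_1\ge1$ and
\[
E|K(m+1)-K(m)|\le CEe^{-m\zeta/2}\le\frac Cn\Big[\lambda(\mathcal{E})+\int u^{1-\theta_1}d\lambda\Big].
\]
Now use \eqref{eq:a}, \eqref{eq:E} and $E|\Pi-n|\le\sqrt n$. The event $\Pi\notin[n/2,2n]$ contributes $O(e^{-\delta n})$.
\end{proof}

\subsubsection*{Proofs of Theorems \ref{thm:main} and \ref{thm:edge} (conclusion)}
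By Lemma \ref{lem:linear}, it suffices to work along a subsequence on which $B_n^2/\sigma_n^2\to w$ and $L_n\to Z$ in distribution. Here $Z$ is standard normal if $\alpha=2$. Otherwise $Z=Z_\nu$, where $\nu=\lim\nu_n$ is admissible.

\emph{The case $\rho\ge\gamma$.} By Lemma \ref{lem:signs}, $\alpha>1$, $\theta_1\ge1$, $0<a\le\rho$ and $a<2b$. Since $V_n\le np_{k,n}\le\int e^{-u/2}d\lambda\le e^{ka+o(k)}$, we have $\sigma_n\sim B_n\to\infty$. Lemmas \ref{lem:depoisson}, \ref{lem:count} and \ref{lem:region} give, in this order,
\begin{align*}
N_n-EN_n&=EK(\Pi)-K(\Pi)+o_P(B_n)\\
&=\tilde A-E\tilde A+o_P(B_n)=B_nL_n+o_P(B_n).
\end{align*}
So $W_n\to Z$, as claimed.

\emph{The case $\rho_0\le\rho<\gamma$.} If $\alpha>1$, then $\theta_1<1$ and
\[
\int g\,d\lambda=\int ue^{-u}d\lambda\le\int(1-e^{-u})\,d\lambda=EA\le\int u^{1-\theta_1}d\lambda.
\]
By Lemma \ref{lem:order} and \eqref{eq:a}, $EA=e^{ka+o(k)}$, where $a<\rho$. Lemmas \ref{lem:depoisson} and \ref{lem:region} then show that $V_n\sim EA\sim\tilde m_n$ and $E|N(\Pi)-N_n|=o(\sqrt{V_n})$. If $\alpha\le1$, then $\tilde m_n=V_n\le C\bar B$ and $a=b\ge0$. In both cases $k^{-1}\log\sigma_n\to b\vee(a/2)$, and
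\[
N_n-m_n=N(\Pi)-\tilde m_n+o_P(\sigma_n),\qquad\tilde m_n/\sigma_n^2\to1-w,\qquad EJ=o(\sigma_n^2).
\]

Suppose that $\sigma_n\to\infty$, which is always true when $\rho>\rho_0$. By Lemma \ref{lem:region}, $(\tilde A-\tilde m_n)/\sigma_n\to\sqrt w\,Z$ in distribution and $\tilde A/\sigma_n^2\to1-w$ in probability. By \eqref{eq:mixed} and bounded convergence,
\[
Ee^{itW_n}=E\exp\Big\{\tilde A\big(e^{it/\sigma_n}-1\big)-\frac{it\tilde m_n}{\sigma_n}\Big\}+o(1)\to e^{-(1-w)t^2/2}\,Ee^{it\sqrt wZ}.
\]
If $\alpha=2$, this limit is standard normal for every $w$. If $2b>a$, then $w=1$. If $2b<a$, then $\alpha>1$ and $w=0$. This completes the proof of Theorem \ref{thm:main}. For $\rho=\rho_0$ we have $a=0$. If $\alpha>1$, then $b<0$, so $B_n\to0$ and $w=0$. If $\alpha<1$, then $V_n=0$ and $w=1$. This proves Theorem \ref{thm:edge}(c).

Finally, let $\rho=\rho_0$ and $\sigma_n\to\sigma<\infty$. Then $EJ\to0$ and $N_n=N(\Pi)+o_P(1)$. If $\alpha>1$, then $B_n\to0$, as above. The same holds for $\alpha=1$, because by \eqref{eq:scaling}
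\[
\liminf_{n\to\infty}\frac{V_n}{B_n}=\liminf_{n\to\infty}\int(z\wedge1)\,d\nu_n\ge\int(z\wedge1)\,d\nu=\infty.
\]
So Lemma \ref{lem:region} gives $\tilde A\to\sigma^2$ in probability when $\alpha\ge1$. When $\alpha<1$, it gives $\tilde A\to\sigma Z_\nu$ in distribution. Theorem \ref{thm:edge}(d) now follows from \eqref{eq:mixed}. \qed

\begin{thebibliography}{99}

\bibitem{JZ}
R. Jacobovic and O. Zuk.
A phase transition for the probability of being a maximum among random vectors with general iid coordinates.
arXiv:2112.15534.

\bibitem{BS}
O. Barndorff-Nielsen and M. Sobel.
On the distribution of the number of admissible points in a vector random sample.
{\em Theory Probab. Appl.}, 11:249--269, 1966.

\bibitem{BCHL}
Z.-D. Bai, C.-C. Chao, H.-K. Hwang and W.-Q. Liang.
On the variance of the number of maxima in random vectors and its applications.
{\em Ann. Appl. Probab.}, 8:886--895, 1998.

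\bibitem{BDHT}
Z.-D. Bai, L. Devroye, H.-K. Hwang and T.-H. Tsai.
Maxima in hypercubes.
{\em Random Structures Algorithms}, 27:290--309, 2005.

\bibitem{Hwang}
H.-K. Hwang.
Phase changes in random recursive structures and algorithms.
In {\em Probability, Finance and Insurance}, pages 82--97. World Scientific, 2004.

\bibitem{BB}
B. Bollob\'as and G. Brightwell.
Random high-dimensional orders.
{\em Adv. Appl. Probab.}, 27, 1995.

\bibitem{IJ}
A. Ilienko and B. Jin.
Pareto points in growing dimensions.
arXiv:2603.18698, 2026.

\bibitem{BFS}
T. Bl\"asius, T. Friedrich and M. Schirneck.
The minimization of random hypergraphs.
arXiv:1910.00308.

\bibitem{BIJM}
C. Bhattacharjee, A. Ilienko, B. Jin and I. Molchanov.
From Gaussian to stable and back: Non-Pareto points in growing dimension.
arXiv:2611.01096, 2026.

\bibitem{BBM}
G. Ben Arous, L. Bogachev and S. Molchanov.
Limit theorems for sums of random exponentials.
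{\em Probab. Theory Related Fields}, 132:579--612, 2005.

\bibitem{Kab}
Z. Kabluchko.
Limit laws for sums of independent random products: the lattice case.
{\em J. Theoret. Probab.}, 25, 2012.

\bibitem{Csi}
I. Csisz\'ar.
Sanov property, generalized $I$-projection and a conditional limit theorem.
{\em Ann. Probab.}, 12:768--793, 1984.

\bibitem{SvH}
F. W. Steutel and K. van Harn.
Discrete analogues of self-decomposability and stability.
{\em Ann. Probab.}, 7:893--899, 1979.

\bibitem{LP}
G. Last and M. Penrose.
{\em Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{Tra}
T. Trauthwein.
Quantitative CLTs on the Poisson space via Skorohod estimates and $p$-Poincar\'e inequalities.
{\em Ann. Appl. Probab.}, 35, 2025.

\end{thebibliography}

\end{document}
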